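\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{mydef}{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\kl}{kl}
\newcommand{\step}[1]{\medskip\noindent\textbf{(#1)}}

\begin{document}

\title{Maximum Likelihood for Multinomial Samples\\ Under Interval Censoring Selects a Nucleolus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that when a multinomial vector is known only to lie in an M-convex set, the maximum likelihood estimate is close to a Kullback--Leibler analogue of the nucleolus of that set, with a finite-sample bound that gives the sharp rate $n^{-1}\log n$ for a fixed region. For interval-censored frequencies, the estimate moves from the centroid to a version of the Talmudic bankruptcy rule as the interval widths grow past $\sqrt n$.
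\end{abstract}

\section{Introduction}
Multinomial counts are often reported only as ranges. \citet{LL} proved that interval constraints on the frequencies, or on their partial sums, cut out an M-convex set, so that the likelihood is log-concave by the theory of \citet{BH}. This helps in searching for the maximum likelihood estimate, but it does not say where the estimate is. When the intervals are much wider than a standard error, the likelihood is nearly $1$ on most of the region allowed by the data, and its maximizer is decided by exponentially small terms of several different orders. In this note we determine which point they select. For every M-convex set it is a nucleolus in the sense of cooperative game theory, with the slack of a coalition replaced by the Kullback--Leibler divergence to a face. One consequence concerns frequencies that are asymptotically equal and are censored to intervals whose widths have a common order between $\sqrt n$ and $n$. Maximum likelihood then distributes the observations in excess of the lower limits, to first order, as the Talmud divides an estate among creditors \citep{AM}, the claims being the interval widths.

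\section{Preliminaries and notation}
Let $m,n\ge2$, write $[m]=\{1,\dots,m\}$, and put $x(S)=\sum_{i\in S}x_i$ for $S\subseteq[m]$. We use $\Omega_{m,n}$ for the non-negative integer $m$-vectors with total $n$, $\Delta_m$ for the probability vectors, $e_i$ for the unit vectors, and $\|\cdot\|$ for the maximum norm. A set $A\subseteq\Omega_{m,n}$ is \emph{M-convex} if, whenever $y,z\in A$ and $y_i>z_i$, some $j$ has $y_j<z_j$ and $y-e_i+e_j\in A$. The examples of \citet{LL} are the \emph{rectangles}, given by $l_j\le z_j\le u_j$ for $j\le m$, and the \emph{partial sum rectangles}, given by $l_j\le z_1+\dots+z_j\le u_j$ for $j<m$. Throughout, $A$ is M-convex with at least two points, $X\sim\operatorname{Mult}_m(n,p)$, and $\hat p$ is any maximizer over $\Delta_m$ of
\[
L(p)=\Pr[X\in A\mid p]=\sum_{z\in A}\binom nz p^z .
\]

Define the \emph{rank} $\rho(S)=\max_{z\in A}z(S)$, the polytope $B=n^{-1}\operatorname{conv}A$, and its faces $F_S=\{x\in B:nx(S)=\rho(S)\}$. A direction $w$ is \emph{feasible} at $x\in B$ if $x+sw\in B$ for some $s>0$. A set $S$ is a \emph{flat} if adding any element increases its rank. We need the following standard facts \citep{Fuj05,Mur}.

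(a) \emph{The rank is non-decreasing and submodular, $A$ is the set of integer points of $nB$, and $B=\{x:x([m])=1,\ nx(S)\le\rho(S)\text{ for all }S\}$.} Every set lies in a flat of the same rank, so the inequalities for flats determine $B$ within $\Delta_m$.

(b) Call a non-negative integer vector $y$ \emph{independent} if $y(S)\le\rho(S)$ for all $S$. If $y$ is independent or lies in $nB$, call $S$ \emph{tight} at $y$ when $y(S)=\rho(S)$. For $x\in B$, tight at $x$ will mean tight at $nx$. \emph{Unions and intersections of tight sets are tight. The largest tight set $\cl(y)$ of an independent $y$ is a flat, and $y+e_i$ is independent exactly when $i\notin\cl(y)$.} At a point with positive coordinates, every tight set is a flat.

(c) \emph{Each $y\in nB$ is a convex combination, with positive weights, of points $z\in A$ with $\|z-y\|<1$.} We call these points \emph{roundings} of $y$. A set tight at $y$ is tight at each of them.

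(d) The \emph{greedy vector} of an ordering of $[m]$ gives each element the increase in rank that it causes when added to its predecessors. \emph{The face $nF_S$ is the convex hull of the greedy vectors of the orderings that list $S$ first.} This description also holds for real-valued submodular functions.

If $\rho(\{i\})=0$, then $\hat p_i=0$ and category $i$ may be deleted. If $\rho(\{i\})=\rho(\{j\})=\rho(\{i,j\})$ with $i\ne j$, then every flat contains both or neither of $i,j$. In that case $L$ depends on $p_i,p_j$ only through their sum, and the two categories may be merged. We assume that these reductions have been made, and say that $A$ is \emph{simple}. This is automatic if all points of $A$ are positive. By (d), $B$ and each $F_S$ with $S$ a flat then contain a positive point.

Let $D(x\|p)=\sum_ix_i\log(x_i/p_i)$. For a flat $S$ and a vector $w$ with $w([m])=0$, put
\[
d_S(p)=\min_{x\in F_S}D(x\|p),\qquad I_w(p)=\min\{d_S(p):S\text{ a flat},\ w(S)>0\},
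\]
where an empty minimum is $\infty$. Thus $I_w(p)$ is the divergence to the part of the boundary that obstructs motion along $w$. Both functions are continuous from $\Delta_m$ to $[0,\infty]$, because $D$ is continuous in $p$ and jointly lower semicontinuous, and $F_S$ is compact.

\begin{mydef}
For $p\in B$, list in non-decreasing order the numbers $d_S(p)$, where $S$ ranges over the flats with $F_S\ne B$. An information nucleolus of $A$ is a point $\nu\in B$ whose list is lexicographically largest.
\end{mydef}

Such a point exists, since the entries can be maximized one after another over compact sets. The first entry $\delta$ of its list is positive, as one sees by comparison with a relative interior point. The number
\[
r=\sqrt{n\min(\delta,1)}
\]
measures the inradius of $B$ on the scale of a standard error. Note that $\nu$ and $\delta$ depend on $B$ alone.

With the slacks $\rho(S)/n-p(S)$ of all sets in place of the divergences, Definition 1 gives the nucleolus of \citet{Sch}, which \citet{Koh} characterized by a balance condition. \citet{MPT} consider more general criteria than slacks. Lexicographic centers are known to arise from smoothing. \citet{CSM} obtain one as the limit of exponential penalties in linear programming, and \citet{LC} obtain the nucleolus by maximizing the probability of stability when the values of coalitions are noisy. Similarly, the hot spot of a convex conductor approaches the set of incenters at small times \citep[see][]{BMS}. In our problem one random vector drives all the constraints, and its covariance changes with $p$. The divergence to a face is therefore not a function of its slack, and it can exceed the divergence to the supporting hyperplane. Moreover, a first-order large deviation argument only sees the first entry of the list, which may be maximal on a whole segment (Remark~\ref{rem:sharp}).

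On the statistical side, log-concavity has been sharpened to strict log-concavity for simple matroids \citep{MNY}, and existence and uniqueness of estimates have been studied for categorical response models \citep{SHR}. We know of no earlier result locating $\hat p$ within $B$ for general rectangles, partial sum rectangles or M-convex sets. Theorem~\ref{thm:nuc} below shows that $\nu$ is unique, and Theorem~\ref{thm:main} bounds $\hat p-\nu$. Theorems~\ref{thm:rect} and~\ref{thm:talmud} work out the two kinds of interval censoring.

\section{Proofs of uniqueness and approximation}
Call $p\in B$ \emph{balanced} if $I_w(p)\le I_{-w}(p)$ for every $w$ feasible at $p$. This is our analogue of Kohlberg's condition. The following definition allows a direction to be replaced by a nearby one.

\begin{mydef}
Let $p,q\in B$ and $\gamma>0$. A vector $w\ne0$ with $w([m])=0$ is $\gamma$-aligned with $(p,q)$ if $q(T)-p(T)\ge\gamma$ for every set $T$ with $w(T)>0$.
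\end{mydef}

Taking complements shows that $-w$ is then $\gamma$-aligned with $(q,p)$. A set tight at $p$ has $w(T)\le0$, so $w$ is feasible at $p$, and likewise $-w$ is feasible at $q$. If $p\ne q$, then $q-p$ is itself $\gamma$-aligned with $(p,q)$ for some $\gamma>0$.

\begin{theorem}\label{thm:nuc}
The information nucleolus is unique, and it is the only balanced point of $B$.
\end{theorem}

The proof takes four lemmas. The first adapts the level set argument used by \citet{Fuj80} for separable minimization.

\begin{lemma}\label{lem:level}
Let $p\in B$ be positive, let $S$ be a flat, and let $x$ minimize $D(\cdot\|p)$ on $F_S$. Then $x$ is positive. If $G=\{i:x_i/p_i\le c\}$ is neither empty nor $[m]$, then $S\cap G$ and $S\cup G$ are tight at $x$, but $G$ is not.
\end{lemma}
\begin{proof}
Positivity holds because $F_S$ has a positive point and $t\log t$ has slope $-\infty$ at $0$. Take $i\in G$ and $j\notin G$, both in $S$ or both outside $S$. Moving a little mass from $j$ to $i$ preserves $x(S)$ and decreases $D(x\|p)$, so it must leave $B$. Hence some tight set $T_{ij}$ contains $i$ but not $j$. By (b), the sets
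\[
S\cap G=\bigcup_{i\in S\cap G}\Big(S\cap\bigcap_{j\in S\setminus G}T_{ij}\Big),\qquad
S\cup G=S\cup\bigcup_{i\in G\setminus S}\ \bigcap_{j\notin S\cup G}T_{ij}
\]
are tight. Finally, $x(G)/p(G)\le c<(1-x(G))/(1-p(G))$, so $x(G)<p(G)\le\rho(G)/n$.
\end{proof}

In this setting, let $c_1<\dots<c_k$ be the distinct values of $x_i/p_i$, and let $G_j=\{i:x_i/p_i\le c_j\}$. If $v([m])=0$, summation by parts gives
\begin{equation}\label{eq:abel}
\frac{d}{ds}D(x\|p+sv)\Big|_{s=0}=-\sum_iv_i\frac{x_i}{p_i}=\sum_{j<k}(c_{j+1}-c_j)\,v(G_j).
\end{equation}

\begin{lemma}\label{lem:mono}
If $w$ is $\gamma$-aligned with $(p,q)$, then $\sqrt{I_w(q)}+\gamma\le\sqrt{I_w(p)}$.
\end{lemma}
\begin{proof}
We may assume that some flat has $w(S)>0$. By continuity we may also assume that $p$ and $q$ are positive, since moving both a fraction $\epsilon$ of the way to a positive point of $B$ only multiplies $\gamma$ by $1-\epsilon$. Put $v=q-p$, $p_s=p+sv$ and $f(s)=I_w(p_s)$. Fix $s\in[0,1)$, and let the flat $S$ and the point $x\in F_S$ attain $f(s)$. Since $p_s(S)<q(S)\le\rho(S)/n$, we have $f(s)>0$.

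Form the values $c_j$ and sets $G_j$ for $x$ and $p_s$, and let $G=G_j$ with $j<k$. Let $T$ be $S\cap G$ or $S\cup G$. By Lemma~\ref{lem:level}, $T$ is tight at the positive point $x$, so it is a flat. If $w(T)>0$, the definition of $f(s)$ would make $x$ a minimizer on $F_T$ too. Lemma~\ref{lem:level} would then make $T\cup G$ and $T\cap G$ tight. But one of these is $G$, which is not tight. Therefore $w(T)\le0$ for both choices of $T$, and
\[
w(G)=w(S\cap G)+w(S\cup G)-w(S)<0 .
\]
Alignment gives $v(G)\le-\gamma$. By \eqref{eq:abel}, the upper right derivative of $f$ at $s$ is at most $-\gamma(c_k-c_1)$.

Now $D(x\|p_s)$ is at most the chi-square divergence, which is the variance of a variable with values in $[c_1,c_k]$. Hence $f(s)\le(c_k-c_1)^2/4$. The continuous function $\sqrt f$ thus has upper right derivative at most $-\gamma$ on $[0,1)$, which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:side}
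Let $p,q\in B$ and $v=q-p$, and suppose that $I_v$ and $I_{-v}$ exceed $t<\infty$ on the segment $[p,q]$. If $S$ is a flat with $v(S)=0$, then $\min(d_S(p),t)=\min(d_S(q),t)$.
\end{lemma}
\begin{proof}
The hypothesis survives the small perturbation used above, so again take $p,q$ positive. Suppose that $d_S(p+sv)<t$, with minimizer $x$. Any set $T$ tight at $x$ is a flat with $d_T(p+sv)<t$, so $v(T)=0$. Lemma~\ref{lem:level} gives $v(G_j)=v(S\cap G_j)+v(S\cup G_j)-v(S)=0$, and \eqref{eq:abel} vanishes. It follows that $\min(d_S(p+sv),t)$ has non-positive upper right derivative at every $s\in[0,1)$. This gives one inequality, and exchanging $p$ and $q$ gives the other.
\end{proof}

\begin{lemma}\label{lem:gap}
If $p$ is balanced and $w$ is $\gamma$-aligned with $(p,q)$, then $I_w(q)<\infty$ and
\[
\sqrt{I_w(q)}+\gamma\le\sqrt{I_{-w}(p)}\le\sqrt{I_{-w}(q)} .
\]
\end{lemma}
\begin{proof}
The inequalities follow from $I_w(p)\le I_{-w}(p)$ and Lemma~\ref{lem:mono}, used in both directions. Suppose that $I_w(q)=\infty$. Then $I_{-w}(p)=\infty$, and Lemma~\ref{lem:mono} shows that $I_w$ and $I_{-w}$ are both infinite at $\bar p=(p+q)/2$.

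The support $N$ of $\bar p$ has rank $n$, and by alignment it contains the support of $w$. Among the indices with $w_i\ne0$, choose $i$ with $\rho(\{i\})$ least, and let $S$ be a flat of that rank containing $i$. Since $A$ is simple, all other elements of $S$ have smaller rank than $i$. Hence $w(S)=w_i\ne0$. Order $[m]$ with $i$ first and the rest of $N$ next. The greedy vector vanishes off $N$ and has $S$ tight, so $d_S(\bar p)<\infty$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nuc}]
If $p$ is balanced and $q\ne p$, then Lemma~\ref{lem:gap} with $w=q-p$ gives $I_{-w}(q)>I_w(q)$. So $q$ is not balanced.

It remains to show that any information nucleolus $\nu$ is balanced. Suppose that $w$ is feasible at $\nu$ and $I_w(\nu)>I_{-w}(\nu)=t$. For all small $s>0$ we have $I_w(\nu+sw)>t$ by continuity, and $I_{-w}(\nu+sw)>t$ by Lemma~\ref{lem:mono}. Compare the lists at $\nu$ and $\nu+sw$. The entries with $w(S)\ne0$ were at least $t$, one of them was equal to $t$, and now all exceed $t$. For the entries with $w(S)=0$, Lemma~\ref{lem:side} and continuity at $\nu$ show that $\min(d_S,t)$ is unchanged, and those that exceeded $t$ still do. The new list thus has the same entries below $t$ and fewer entries equal to $t$. It is lexicographically larger, a contradiction.
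\end{proof}

We now come to the main result.

\begin{theorem}\label{thm:main}
Let $A\subseteq\Omega_{m,n}$ be a simple M-convex set with information nucleolus $\nu$. Every maximum likelihood estimate satisfies
\begin{equation}\label{eq:general}
\|\hat p-\nu\|\le\frac{C_m}{\sqrt n}\cdot\frac{\log n}{r+\sqrt{\log n}},
\end{equation}
where $C_m$ depends only on $m$. If all coordinates of all points of $A$ are at least $\eta n$, where $\eta>0$, then
\begin{equation}\label{eq:interior}
\|\hat p-\nu\|\le\frac{C_{m,\eta}}{\sqrt n}\cdot\frac{\log(2+r)}{1+r}.
\end{equation}
In particular, $\hat p=\nu+O(n^{-1}\log n)$ as $n\to\infty$ with $B$ fixed.
\end{theorem}
\begin{proof}
The likelihood equations will show that the boundary ahead of $\hat p$, as seen from $\nu$, cannot be much more probable than the boundary behind it. Lemma~\ref{lem:gap} turns this into a bound on the distance. Below, $C$ denotes constants depending only on $m$, and also on $\eta$ in the proof of \eqref{eq:interior}. We write $P(y)$ for the multinomial probability of $y$ with index $y([m])$ and parameter $\hat p$. We may assume $\hat p\ne\nu$, and we proceed in seven steps.

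\step{C1} \emph{$n\hat p=\mathbb E_{\hat p}[X\mid X\in A]$. In particular, $\hat p\in B$.}

The derivatives $\partial_iL(\hat p)$ agree on the support of $\hat p$, and by Euler's identity their common value is $nL(\hat p)$. Hence $n\hat p_i=\hat p_i\partial_iL(\hat p)/L(\hat p)$ for all $i$, and this is the conditional mean.

\step{C2} \emph{There is an integer vector $w$ with $\|w\|\le C$ that is $\gamma$-aligned with $(\nu,\hat p)$, where $\|\hat p-\nu\|\le C\gamma$.}

We use simultaneous approximation, in the manner of \citet{FT}. Put $v=\hat p-\nu$. By Dirichlet's theorem there are an integer $1\le k\le(2m)^m$ and an integer vector $w$ within $1/(2m)$ of $kv/\|v\|$ in each coordinate. Then $|w(T)-kv(T)/\|v\||\le1/2$ for every $T$. So $w([m])=0$, $\|w\|=k$, and we may take $\gamma=\|v\|/(2k)$.

\medskip
If $\gamma<1/(mn)$, both bounds already hold because $r\le\sqrt n$. So assume $\gamma\ge1/(mn)$. Let $\kappa=1/(mn)$ when proving \eqref{eq:general} and $\kappa=\eta$ when proving \eqref{eq:interior}, and put $N=\{i:\hat p_i\ge\kappa\}$. Then
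\begin{equation}\label{eq:N}
\rho(N)=n,\qquad w_i\le0\ \text{ for }i\notin N.
\end{equation}
Indeed, in the first case $\rho(N)\ge n\hat p(N)>n-1$, and $w_i>0$ implies $\hat p_i\ge\gamma$. In the second case $N=[m]$.

Put $a=\sqrt{nI_w(\hat p)}$ and $b=\sqrt{nI_{-w}(\hat p)}$. A flat with $w(S)\ne0$ has $F_S\ne B$, so $I_{-w}(\nu)\ge\delta$. Lemma~\ref{lem:gap} therefore gives
\begin{equation}\label{eq:ab}
a<\infty,\qquad b\ge a+\gamma\sqrt n,\qquad b\ge r .
\end{equation}
Let $A_\pm$ consist of the $z\in A$ at which some flat with $\pm w(S)>0$ is tight. Let $A'_\pm$ consist of the independent $y$ with total $n-1$ and $\pm w(\cl(y))>0$.

\step{C3} \emph{$P(A'_+)\le C\,P(A'_-)$.}

Differentiation gives $\partial_iL(\hat p)=n\sum_{y:\,y+e_i\in A}P(y)$, with $y$ ranging over $\Omega_{m,n-1}$. By (b) and $w([m])=0$,
\[
\sum_iw_i\,\partial_iL(\hat p)=-n\sum_{y\text{ independent}}w(\cl(y))\,P(y).
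\]
The left side is non-negative because $-w$ is feasible at $\hat p$. The claim follows, as each $w(\cl(y))$ is an integer of absolute value at most $C$.

\step{C4} \emph{If $y$ is independent with total at most $n-2$ and $w(\cl(y))>0$, then $w(\cl(y+e_i))>0$ for some $i\in N\setminus\cl(y)$.}

This is a signed version, for polymatroids, of a counting argument of \citet[Theorem 2.5]{MNY}. Put $S=\cl(y)$, and put $T_i=\cl(y+e_i)\supseteq S$ for $i\in N\setminus S$. Such $i$ exist because $\rho(S)<n$. If $i\notin T_i$ for one of them, then $T_i$ is tight at $y$, so $T_i=S$ and we are done. Suppose then that $i\in T_i$ always, so that $y(T_i)=\rho(T_i)-1$.

If $T_i$ and $T_j$ share an element $k\notin S$, both are tight at $y+e_k$, and so is their union. The union is then tight at $y+e_i$ and at $y+e_j$, whence $T_i=T_j$. Thus the distinct sets $U_1,\dots,U_\ell$ among the $T_i$ meet pairwise in $S$. They cover $N$ and have rank less than $n$, so $\ell\ge2$. By \eqref{eq:N}, their union $U$ has $w(U)\ge0$. Therefore
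\[
w(U_1)+\dots+w(U_\ell)=(\ell-1)w(S)+w(U)>0,
\]
and some term on the left is positive.

\step{C5} \emph{$P(A_+)\le C\kappa^{-2m-1}P(A_-)$.}

Let $z\in A_+$, with $S$ a tight flat and $w(S)>0$. Then $S\ne[m]$, so $\rho(S)<n$. Subtract $1$ from each positive coordinate of $z$ outside $S$. The result $y$ is independent, has total between $n-m$ and $n-1$, and has $S$ tight. A set $T\supseteq S$ tight at $y$ must have $y(T)=z(T)$, so $z$ vanishes on $T\setminus S$ and $\rho(T)=\rho(S)$. Hence $\cl(y)=S$. Repeated use of (C4) now leads to a point of $A'_+$, at most $2m$ unit steps from $z$.

A step down in coordinate $i$ multiplies $P$ by at least $z_i/n\ge\kappa$, and a step up in a coordinate $i\in N$ multiplies it by at least $\hat p_i\ge\kappa$. Each endpoint comes from at most $C$ points $z$. Thus $P(A_+)\le C\kappa^{-2m}P(A'_+)$.

On the other hand, for $y\in A'_-$ there is an $i\in N\setminus\cl(y)$ by \eqref{eq:N}. Then $y+e_i\in A_-$ and $P(y+e_i)\ge\kappa P(y)$. So $P(A'_-)\le m\kappa^{-1}P(A_-)$, and (C3) gives the claim.

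\step{C6} \emph{The bound \eqref{eq:general} holds.}

Put $H(y)=nD(y/n\,\|\,\hat p)$ for $y\in nB$. Choose a flat $S$ with $w(S)>0$ and a point $y^*\in nF_S$ with $H(y^*)=a^2$. The method of types \citep[Section 11.1]{CT} gives
\[
(n+1)^{-m}e^{-H(z)}\le P(z)\le e^{-H(z)}\qquad(z\in A),
\]
so $P(A_-)\le(n+1)^me^{-b^2}$. By (c), some rounding $z\in A_+$ of $y^*$ has $\sum_iz_i\log\hat p_i\ge\sum_iy_i^*\log\hat p_i$. Rounding changes each term $y_i\log(y_i/n)$ by at most $C\log n$. Hence $H(z)\le a^2+C\log n$, and $P(A_+)\ge n^{-C}e^{-a^2}$.

By (C5), $b$ is finite and $b^2-a^2\le C\log n$. In view of \eqref{eq:ab}, both $(b-a)^2$ and $(b-a)r$ are at most $C\log n$. Since $\|\hat p-\nu\|\le C(b-a)/\sqrt n$, this proves \eqref{eq:general}.

\step{C7} \emph{The bound \eqref{eq:interior} holds.}

Here $H$ is convex and $H\le n\log(1/\eta)$ on $nB$. By Stirling's formula, $P(z)$ is within a constant factor of $n^{-(m-1)/2}e^{-H(z)}$ on $A$. Pinsker's inequality and the mean value theorem give, for $y,y'\in nB$,
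\begin{equation}\label{eq:H}
\|y-n\hat p\|\le\sqrt{2nH(y)},\qquad
|H(y')-H(y)|\le\frac Cn\|y'-y\|\big(\|y-n\hat p\|+\|y'-y\|\big).
\end{equation}
We compare the two parts of the boundary by mapping one into the other. Keep $S$ and $y^*$ as in (C6). Fix a flat $T$ with $w(T)<0$ and a number $t$ with $1+b^2\le t\le1+n\log(1/\eta)$. Let $Z$ be the set of $z\in A$ with $T$ tight and $H(z)\le t$.

For $z\in Z$ put $z'=y^*+(z-y^*)/t$. Then $H(z')\le a^2+1\le t$ by convexity, and $\|z'-y^*\|\le C\sqrt{n/t}$ by \eqref{eq:H}. Let $s(z)\ge0$ be largest with $z'+s(z)w\in nB$. Since $w(S)\ge1$,
\[
s(z)\le y^*(S)-z'(S)\le C\sqrt{n/t}.
\]
Some set $U$ with $w(U)>0$ is tight at $z'+s(z)w$, and it is a flat because that point is positive. Any rounding $\phi(z)$ of $z'+s(z)w$ therefore lies in $A_+$. As $t\le Cn$, we have $\|\phi(z)-z'\|\le C\sqrt{n/t}$. So \eqref{eq:H} gives $H(\phi(z))\le a^2+C_0$, where $C_0$ depends only on $m$ and $\eta$.

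If $\phi(z)=\phi(\tilde z)$, then $\|(z-\tilde z)/t+(s(z)-s(\tilde z))w\|<2$. Summing coordinates over $T$, and using $z(T)=\tilde z(T)$ and $|w(T)|\ge1$, we get $|s(z)-s(\tilde z)|\le2m$. Hence $\|z-\tilde z\|\le Ct$. It follows that $|Z|\le Ct^mM$, where $M$ counts the points of $A_+$ with $H\le a^2+C_0$.

Now split $A_-$ into the shells $b^2+j\le H<b^2+j+1$, $j\ge0$, and apply this count to each non-empty shell and each $T$. We obtain
\[
\sum_{z\in A_-}e^{-H(z)}\le CM\sum_{j\ge0}(1+b^2+j)^me^{-b^2-j}
\le C(1+b^2)^me^{a^2-b^2}\sum_{z\in A_+}e^{-H(z)} .
\]
The last sum is positive, so (C5) yields $b^2-a^2\le C\log(2+b)$. Since also $b-a\le b$, we get $b-a\le C\log(2+b)/(1+b)$. This bound decreases in $b$, so (C2) and \eqref{eq:ab} give \eqref{eq:interior}.
\end{proof}

\section{Proofs for rectangles and partial sum rectangles}
For either kind of rectangle, $nB$ is the real polytope given by the same interval constraints, since that polytope has integer vertices. Let $d_j^-(p)$ and $d_j^+(p)$ be the least values of $D(x\|p)$ over the $x\in B$ that attain the $j$th lower and upper limit, respectively, or $\infty$ if there are none.

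\begin{theorem}\label{thm:rect}
Suppose that $B$ has dimension $m-1$ and consists of positive points.

(i) For a partial sum rectangle, $\nu$ is the unique point of $B$ at which $d_j^-=d_j^+$ for all $j<m$.

(ii) For a rectangle, $\nu$ is the unique point of $B$ at which, for some $t\in[0,\infty]$, either $d_j^-=\min(d_j^+,t)$ for all $j$, or $d_j^+=\min(d_j^-,t)$ for all $j$.
\end{theorem}
\begin{proof}
Every set is now a flat, so $I_w(p)$ is the least value of $D(x\|p)$ over the $x\in B$ at which $w$ is not feasible. It can therefore be computed from the interval constraints. Since $\delta>0$, the point $\nu$ is in the relative interior of $B$. By Theorem~\ref{thm:nuc}, it is the unique point with $I_w=I_{-w}$ for all $w$ of total zero.

In case (i), $I_w$ is the least of the $d_j^+$ with $w_1+\dots+w_j>0$ and the $d_j^-$ with $w_1+\dots+w_j<0$. The stated equations are thus sufficient, and $w=e_j-e_{j+1}$ shows that they are necessary.

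In case (ii), $I_w$ is the least of the $d_j^+$ with $w_j>0$ and the $d_j^-$ with $w_j<0$. Suppose that $d_j^-=\min(d_j^+,t)$ for all $j$, and let $\mu=\min\{d_j^-:w_j\ne0\}$ for $w\ne0$. If $\mu<t$, an index attaining $\mu$ has $d_j^+=d_j^-$. If $\mu=t$, every index with $w_j<0$ attains it. Either way $I_w=\mu$, and likewise $I_{-w}=\mu$. The other alternative is symmetric.

Conversely, consider $\nu$. If all $d_j^-=d_j^+$, take $t=\infty$. Otherwise suppose, say, that $t=d_i^-<d_i^+$. For $j\ne i$, the direction $e_j-e_i$ gives $\min(d_j^+,t)=\min(d_j^-,d_i^+)$. The left side is less than $d_i^+$, so it equals $d_j^-$.
\end{proof}

Part (ii) has the form of a bankruptcy rule. Let $c_1,\dots,c_m>0$ be claims on an estate $E$ with $0<E<c([m])$. The possible divisions form the polytope
\[
K=\{z:0\le z_j\le c_j\text{ for all }j,\ z([m])=E\}.
\]
When $E\le c([m])/2$, the \emph{Talmud rule} awards $\min(c_j/2,\mu)$ to claimant $j$, with $\mu$ chosen to exhaust the estate. Each award is then the smaller of $\mu$ and that claimant's loss. For larger estates, the losses are divided by the same formula.

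We need a version of this rule for each positive $\pi\in\Delta_m$. Assume that no claim exceeds the sum of the others. For interval widths this holds whenever all the limits are attained in $A$. Put $\|z\|_\pi^2=\sum_jz_j^2/\pi_j$ and
\[
Q(\lambda)=\{z:z([m])=0,\ \|z\|_\pi\le\lambda,\ |z_j|\le c_j/2\text{ for all }j\},\qquad
g_j(\lambda)=\max_{z\in Q(\lambda)}z_j .
\]
Each $g_j$ is continuous and non-decreasing, and runs from $0$ to $c_j/2$. For $E\le c([m])/2$, let $\tau^\pi(E,c)$ be the vector $g(\lambda)$ with total $E$. For larger $E$, let $\tau^\pi(E,c)=c-\tau^\pi(c([m])-E,c)$.

\begin{theorem}\label{thm:talmud}
Let $\pi,c,E$ be as above. Consider rectangles in $\Omega_{m,n}$ with limits $l,u$, and a scale $h\to\infty$ with $h/n\to0$, such that
\[
l/n\to\pi,\qquad(u-l)/h\to c,\qquad(n-l([m]))/h\to E .
\]

(i) If $h/\sqrt n\to0$, then $(n\hat p-l)/h$ tends to the centroid of $K$.

(ii) If $h/\sqrt n\to\infty$, then $(n\hat p-l)/h$ tends to $\tau^\pi(E,c)$.

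(iii) If $\pi$ is uniform, then $\tau^\pi$ is the Talmud rule. If the claims are equal and $\pi$ is arbitrary, then $g_j(\lambda)=\min\big(c_j/2,\ \lambda\sqrt{\pi_j(1-\pi_j)}\big)$.
\end{theorem}
\begin{proof}
The polytopes $K_n=(nB-l)/h$ converge to $K$. Uniformly for $z,a\in K_n$,
\begin{equation}\label{eq:local}
nD\Big(\frac{l+hz}n\,\Big\|\,\frac{l+ha}n\Big)=\frac{h^2}{2n}\big(\|z-a\|_\pi^2+o(1)\big).
\end{equation}

\textbf{(i)} By \eqref{eq:local} and Stirling's formula, the ratio of the probabilities under $\hat p$ of any two points of $A$ tends uniformly to $1$. By (C1), $(n\hat p-l)/h$ differs by $o(1)$ from the average of the points of $(A-l)/h$. These form a grid of mesh $1/h$ in $K_n$, so their average tends to the centroid of $K$.

\textbf{(ii)} By \eqref{eq:interior}, $n\|\hat p-\nu\|/h\to0$. It suffices to show that $(n\nu-l)/h\to\tau^\pi(E,c)$, and we do so without any condition on $h/\sqrt n$.

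For $w\ne0$ of total zero, let $K^w$ be the set of points of $K$ at which $w$ is not feasible. Let $J_w(a)$ be the $\|\cdot\|_\pi$-distance from $a$ to $K^w$. The polytope $K$ has the submodular rank function $\min(c(S),E)$, and $K^w$ is the union, over the sets with $w(S)>0$, of the faces maximizing $z(S)$. By (d), these faces are the limits of the corresponding faces of $K_n$. Since $I_w(\nu)=I_{-w}(\nu)$, equation \eqref{eq:local} shows that each limit point $a$ of $(n\nu-l)/h$ satisfies
\begin{equation}\label{eq:J}
J_w(a)=J_{-w}(a)\quad\text{for all such }w.
\end{equation}

At most one point of $K$ satisfies \eqref{eq:J}. To see this, let $a\ne a'$ lie in $K$, put $w=a'-a$, and let $z\in K^w$ be nearest to $a$. Then $z\ne a$. The point $z+w$ violates a rank inequality with $w(S)>0$ and satisfies all those with $w(S)\le0$. So the segment from $a'$ to $z+w$, of length $J_w(a)$, meets $K^w$ before its end. Thus $J_w(a')<J_w(a)$, and symmetrically $J_{-w}(a)<J_{-w}(a')$. These inequalities prevent \eqref{eq:J} from holding at both points.

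It remains to verify \eqref{eq:J} for $a=\tau^\pi(E,c)$. By the reflection $z\mapsto c-z$, we may assume $a=g(\lambda)$. We claim that
\begin{equation}\label{eq:sym}
(K-a)\cap\{z:\|z\|_\pi\le\lambda\}=Q(\lambda).
\end{equation}
A point of $Q(\lambda)$ has $|z_j|\le a_j\le c_j-a_j$, so it belongs to the left side. Suppose that $z$ belongs to the left side only, and let $\theta<1$ be largest with $\theta z\in Q(\lambda)$. Then $|\theta z_j|=c_j/2$ for some $j$. This forces $a_j=c_j/2$, and so $|z_j|\le c_j/2$, a contradiction. This proves \eqref{eq:sym}.

Given $w$, choose $j$ with $w_j<0$. Some $z\in Q(\lambda)$ has $z_j=-a_j$, and then $a+z\in K^w$. Hence $J_w(a)\le\lambda$ for every $w$. If $J_w(a)<\lambda$ is attained at $a+z$, the central symmetry in \eqref{eq:sym} puts $a-z$ in $K^{-w}$. In either case $J_{-w}(a)\le J_w(a)$, and replacing $w$ by $-w$ gives \eqref{eq:J}.

\textbf{(iii)} Let $\pi$ be uniform, let $\mu=g_i(\lambda)$ be the largest coordinate of $g(\lambda)$, and put $t=\min(c_j/2,\mu)$. Clearly $g_j(\lambda)\le t$. By scaling, $Q(\lambda)$ has a point with $z_i=t$. By shrinking its other coordinates toward zero while keeping their sum, we may take them all non-positive. Then $|z_j|\le t\le c_i/2$, and exchanging coordinates $i$ and $j$ gives a point of $Q(\lambda)$. So $g_j(\lambda)=\min(c_j/2,\mu)$, which is the Talmud rule.

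For arbitrary $\pi$, the Cauchy--Schwarz inequality gives $z_j^2\le\pi_j(1-\pi_j)\|z\|_\pi^2$ when $z([m])=0$. Equality holds for $z=t(e_j-\pi)/(1-\pi_j)$, $t\ge0$, which has $z_j=\|z\|=t$. For equal claims, the stated formula follows.
\end{proof}

\begin{remark}
The limit in (i) is the core-center of \citet{GS}, and the second formula in (iii) is a weighted Talmud rule in the sense of \citet{HT}. That formula applies to coarsely rounded percentages that fail to add to $100$. Maximum likelihood then makes its largest corrections in the rarest categories, whereas proportional rescaling makes them in the most common.
\end{remark}

\begin{remark}
For $c=(1,2,3)$, $E=2$ and uniform $\pi$, the centroid is $(4/9,7/9,7/9)$ and the Talmud division is $(1/2,3/4,3/4)$. The proof above then shows that $\|\hat p-\nu\|$ has order $h/n$ whenever $h\to\infty$ and $h=o(\sqrt n)$. So the uniform bound $O(n^{-1/2})$ implied by \eqref{eq:interior} cannot be improved to $o(n^{-1/2})$.
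\end{remark}

\begin{remark}\label{rem:sharp}
The rate $n^{-1}\log n$ for fixed $B$ is also attained. Let $m=3$, let $80$ divide $n$, and take the partial sum rectangle with
\[
B=\{x\in\Delta_3:\ 7/16\le x_1\le9/16,\ \ 0.7\le x_1+x_2\le0.9\}.
\]
Consider $p=(1/2,1/2-\theta,\theta)$ with $0.15\le\theta\le0.2$, and write $\kl$ for the divergence between Bernoulli laws. The minimizer of $D(\cdot\|p)$ with one coordinate prescribed rescales the other two proportionally. It lies in $B$ for the limits on $x_1$ and for $x_3=0.1$. For $x_3=0.3$ it has $x_1\le7/16$, so the minimum over that face is at $x_1=7/16$. Hence
\[
d_1^\pm=\kl(\tfrac7{16},\tfrac12)<0.008,\qquad d_2^+=\kl(0.1,\theta),\qquad
d_2^-=\kl(0.3,\theta)+0.7\kl\Big(\frac58,\frac1{2(1-\theta)}\Big).
\]
At $\theta=0.15$ we have $0.01<d_2^+<0.02$ and $d_2^->0.07$. At $\theta=0.2$ we have $0.02<d_2^-<0.03<d_2^+$. By Theorem~\ref{thm:rect}, $\nu$ lies strictly inside this segment. The first entry of the list equals $\delta$ on the whole segment, so it does not determine $\nu$.

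Let $Y\sim\operatorname{Mult}_3(n-1,\hat p)$ and $V=[7n/16,9n/16]$. The equation $\partial_3L=\partial_2L$ at $\hat p$ reads
\[
\Pr[Y_3=0.1n-1,\ Y_1\in V]=\Pr[Y_3=0.3n,\ Y_1\in V].
\]
Condition on $Y_3$ and recall that $\hat p\to\nu$. On the left, the conditional mean of $Y_1/n$ tends to a point of $(7/16,9/16)$, so the left side has exact order $n^{-1/2}e^{-nd_2^+(\hat p)}$. On the right it tends to a limit below $7/16$, so the binomial tail is comparable to its first term, and the right side has exact order $n^{-1}e^{-nd_2^-(\hat p)}$. Therefore
\[
d_2^+(\hat p)-d_2^-(\hat p)=\frac{\log n}{2n}+O(1/n).
\]
The function $d_2^+-d_2^-$ is smooth near $\nu$ and vanishes there. Hence $\|\hat p-\nu\|$ is at least a positive constant times $n^{-1}\log n$ for large $n$. We make no claim that the dependence on $m$ in Theorem~\ref{thm:main} is sharp.
\end{remark}

\begin{remark}
M-convexity cannot simply be dropped. Let $n$ be even and observe only $X_1+X_2=X_1+X_3=n/2$, the margins of a $2\times2$ table \citep[compare][]{Pla}. The likelihood is at most $\binom n{n/2}2^{-n}$, with equality at both $(\frac12,0,0,\frac12)$ and $(0,\frac12,\frac12,0)$. No two categories can be merged, and no single point is close to every maximizer.
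\end{remark}

\begin{thebibliography}{99}\small
\bibitem[Aumann and Maschler(1985)]{AM} R.~J. Aumann and M.~Maschler. Game theoretic analysis of a bankruptcy problem from the Talmud. \emph{J. Econom. Theory}, 36:195--213, 1985.
\bibitem[Br\"and\'en and Huh(2020)]{BH} P.~Br\"and\'en and J.~Huh. Lorentzian polynomials. \emph{Ann. of Math.}, 192:821--891, 2020.
\bibitem[Brasco et~al.(2011)]{BMS} L.~Brasco, R.~Magnanini, and P.~Salani. The location of the hot spot in a grounded convex conductor. \emph{Indiana Univ. Math. J.}, 60:633--659, 2011.
\bibitem[Cominetti and San Mart\'in(1994)]{CSM} R.~Cominetti and J.~San Mart\'in. Asymptotic analysis of the exponential penalty trajectory in linear programming. \emph{Math. Programming}, 67:169--187, 1994.
\bibitem[Cover and Thomas(2006)]{CT} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.
\bibitem[Frank and Tardos(1987)]{FT} A.~Frank and \'E.~Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. \emph{Combinatorica}, 7:49--65, 1987.
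\bibitem[Fujishige(1980)]{Fuj80} S.~Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. \emph{Math. Oper. Res.}, 5:186--196, 1980.
\bibitem[Fujishige(2005)]{Fuj05} S.~Fujishige. \emph{Submodular Functions and Optimization}. Elsevier, second edition, 2005.
\bibitem[Gonz\'alez-D\'iaz and S\'anchez-Rodr\'iguez(2007)]{GS} J.~Gonz\'alez-D\'iaz and E.~S\'anchez-Rodr\'iguez. A natural selection from the core of a TU game: the core-center. \emph{Internat. J. Game Theory}, 36:27--46, 2007.
\bibitem[Hokari and Thomson(2003)]{HT} T.~Hokari and W.~Thomson. Claims problems and weighted generalizations of the Talmud rule. \emph{Econom. Theory}, 21:241--261, 2003.
\bibitem[Kohlberg(1971)]{Koh} E.~Kohlberg. On the nucleolus of a characteristic function game. \emph{SIAM J. Appl. Math.}, 20:62--66, 1971.
\bibitem[Levin and Learned-Miller(2023)]{LL} B.~Levin and E.~Learned-Miller. Log-concavity of multinomial likelihood functions under interval censoring constraints on frequencies or their partial sums. arXiv preprint, November 2023.
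\bibitem[Li and Conitzer(2015)]{LC} Y.~Li and V.~Conitzer. Cooperative game solution concepts that maximize stability under noise. In \emph{Proc. AAAI Conference on Artificial Intelligence}, 2015.
\bibitem[Maschler et~al.(1992)]{MPT} M.~Maschler, J.~A.~M. Potters, and S.~H. Tijs. The general nucleolus and the reduced game property. \emph{Internat. J. Game Theory}, 21:85--106, 1992.
\bibitem[Murai et~al.(2021)]{MNY} S.~Murai, T.~Nagaoka, and A.~Yazawa. Strictness of the log-concavity of generating polynomials of matroids. \emph{J. Combin. Theory Ser. A}, 181, 2021. arXiv:2003.09568.
\bibitem[Murota(2003)]{Mur} K.~Murota. \emph{Discrete Convex Analysis}. SIAM, 2003.
\bibitem[Plackett(1977)]{Pla} R.~L. Plackett. The marginal totals of a $2\times2$ table. \emph{Biometrika}, 64:37--42, 1977.
\bibitem[Sablica et~al.(2026)]{SHR} L.~Sablica, K.~Hornik, and T.~Rusch. The geometry of existence and uniqueness of maximum likelihood estimation in categorical response models. arXiv:2610.08100, 2026.
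\bibitem[Schmeidler(1969)]{Sch} D.~Schmeidler. The nucleolus of a characteristic function game. \emph{SIAM J. Appl. Math.}, 17:1163--1170, 1969.
\end{thebibliography}

\end{document}
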